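\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\DNNF}{\textsf{DNNF}}
\newcommand{\dDNNF}{\textsf{d-DNNF}}
\newcommand{\OBDD}{\textsf{OBDD}}
\newcommand{\AND}{\textsf{AND}}
\newcommand{\OR}{\textsf{OR}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\var}{\operatorname{var}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{A Short Proof of Lower Bounds for\\ Approximate Knowledge Compilation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Approximate knowledge compilation accepts a controlled number of errors in the hope of obtaining smaller representations. De Colnet and Mengel showed that this can fail for circuits in deterministic decomposable negation normal form ({\dDNNF}). Under the uniform distribution, certain linear codes of length $n$ are \emph{weakly} approximated by the constant $0$, yet for every fixed $\varepsilon<1$ their \emph{strong} $\varepsilon$-approximations need {\dDNNF}s of size $2^{\Omega(n)}$. We give a short proof of this theorem. Their iterated extraction of core rectangles is replaced by one inequality, found by counting the code words of a rectangle by rows and by columns. The proof recovers their bound exactly. With half the exponent it also applies to non-deterministic {\DNNF}s, which answers their question about such circuits in the case of strong approximation. The same matrices give a short proof, for different functions, of their {\dDNNF} lower bound for weak approximation with fixed error below $1/2$.
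\end{abstract}

\section{Introduction}

The purpose of knowledge compilation is to rewrite a Boolean function in a language in which queries are easy to answer~\cite{DM02}. In probabilistic reasoning the usual target is {\dDNNF}, because models can be counted efficiently on these circuits. The price is size: through a connection to communication complexity, many functions are known to have only exponentially large {\dDNNF}s~\cite{BCMS16}. Sometimes a few errors remove this obstacle. For example, knapsack constraints and some Bayesian classifiers have good approximations by small {\OBDD}s~\cite{GKMSVV11,CT20}.

De Colnet and Mengel~\cite{dCM20} studied the limits of this approach. They call an approximation \emph{weak} if its errors are few compared with the number of all assignments, and \emph{strong} if they are few compared with the number of models. Their main theorem separates the two notions under the uniform distribution. Some linear codes have trivial weak approximations, while every {\dDNNF} that strongly approximates them with fixed error $\varepsilon<1$ is exponentially large.

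The codes come from \v{D}uri\v{s} \emph{et al.}~\cite{DHJSS04}, who showed that a balanced rectangle consisting only of code words is small. This gives lower bounds for exact compilation~\cite{Mengel16}. In an approximation, however, a rectangle may also contain false positives. To handle them, de Colnet and Mengel repeatedly remove a largest error-free subrectangle, called a core, and charge the code words of each core after the first to false positives. The resulting discrepancy bound is then summed over a disjoint cover. Disjointness requires determinism, and they ask whether lower bounds can be shown without it.

In this paper, we show that cores are not needed. Each row and each column of a balanced rectangle contains few code words, whether or not there are false positives. Multiplying these two bounds gives an inequality that holds for every balanced rectangle, and the theorem follows by Cauchy--Schwarz. Determinism enters only in the last line, where it doubles the exponent. Thus the lower bound for strong approximation holds for all {\DNNF}s; we are not aware of an earlier proof of this for these codes. As in~\cite{dCM20}, we pass from circuits to rectangles by the theorem of Bova \emph{et al.}~\cite{BCMS16}, and we use no other outside result.

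De Colnet and Mengel also prove a {\dDNNF} lower bound for weak approximation. They follow Bollig \emph{et al.}~\cite{BSW02} and rely on a rank lemma of Ajtai~\cite{Ajtai05}. As a second contribution, we obtain this statement from the check matrices of our codes, without Ajtai's lemma.

We remark that approximation by disjoint rectangles was studied earlier by Sauerhoff~\cite{Sauerhoff03}, and that Leland and Choi~\cite{LC25} use his bounds for deterministic probabilistic circuits. These results concern a function that has small {\DNNF}s, so they give no lower bound in the non-deterministic case.

\paragraph{Outline of the paper.} Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:approx} recalls the two notions of approximation. The proof of the main theorem is in Section~\ref{sec:strong}. Section~\ref{sec:weak}, which that proof does not use, treats weak approximation. We conclude in Section~\ref{sec:conclusion}.

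\section{Preliminaries}
\label{sec:prelim}

Throughout, $X$ is a set of $n\ge 2$ Boolean variables, and assignments to $X$ are vectors in $\F^n$. The \emph{models} of a function $f:\F^n\to\{0,1\}$ are the assignments it maps to $1$, and $|f|$ is their number.

\paragraph{Decomposable NNF.} We consider circuits with one output, whose inputs are literals or constants and whose other gates are {\AND}- and {\OR}-gates with two children. The \emph{size} of a circuit is its number of gates, inputs included. Let $\var(v)$ be the set of variables occurring in the subcircuit rooted at the gate $v$. The circuit is a {\DNNF} if $\var(v)\cap\var(w)=\emptyset$ whenever $v$ and $w$ are the children of an {\AND}-gate. A {\DNNF} is \emph{deterministic}, or a {\dDNNF}, if no assignment satisfies both children of an {\OR}-gate.

\paragraph{Rectangle covers.} Let $(X_1,X_2)$ be a partition of $X$ into parts of sizes $n_1$ and $n_2$. A \emph{rectangle} for this partition is a function whose set of models is a product $A\times B$, where $A$ is a set of assignments to $X_1$ and $B$ is a set of assignments to $X_2$. It is \emph{balanced} if $n_1,n_2\ge n/3$. A \emph{balanced cover} of $g$ of size $K$ is an expression $g=r_1\vee\dots\vee r_K$ in which each $r_k$ is a balanced rectangle, with a partition that may depend on $k$. The cover is \emph{disjoint} if every model of $g$ satisfies exactly one $r_k$.

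\begin{theorem}[\cite{BCMS16}]\label{thm:cover}
A function computed by a {\DNNF} of size $S$ has a balanced cover of size at most $S$. If the {\DNNF} is deterministic, the cover can be chosen disjoint.
\end{theorem}

For completeness, a proof is given in the appendix.

\section{Weak and Strong Approximations}
\label{sec:approx}

The following notions are those of~\cite{dCM20}. We state them for the uniform distribution, the only one considered in this paper.

\begin{definition}[Weak and strong approximation]
Let $f$ and $g$ be Boolean functions on $X$ that disagree on exactly $e$ assignments. Then $g$ is a \emph{weak $\varepsilon$-approximation} of $f$ if $e\le\varepsilon 2^n$, and a \emph{strong $\varepsilon$-approximation} of $f$ if $e\le\varepsilon|f|$.
\end{definition}

A function $f$ is \emph{trivially weakly $\varepsilon$-approximable} if the constant $0$ is a weak $\varepsilon$-approximation of it, that is, if $|f|\le\varepsilon 2^n$. Every function has a constant weak $\frac12$-approximation and a constant strong $1$-approximation. Lower bounds are therefore possible only for $\varepsilon<\frac12$ and $\varepsilon<1$, respectively.

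\section{Large DNNFs for Strong Approximations}
\label{sec:strong}

In this section, we prove the main theorem of~\cite{dCM20} and drop its assumption of determinism. A matrix $H\in\F^{m\times n}$ is the \emph{check matrix} of the linear code $\{\mathbf{x}: H\mathbf{x}=\mathbf{0}\}$. We write $f_H$ for the function whose models are the words of this code, so that $|f_H|=2^{n-\rk H}\ge 2^{n-m}$. As in~\cite{DHJSS04,dCM20}, the matrix $H$ is \emph{$s$-good} if every set of at least $n/3$ of its columns has rank at least $s$.

Random matrices are good. The next lemma is a variant of one in~\cite{DHJSS04}. It allows a rank deficit of $3$ instead of $1$, so that a plain union bound suffices.

\begin{lemma}\label{lem:good}
Let $4\le m\le n/13$. A uniformly random $H\in\F^{m\times n}$ is $(m-3)$-good with probability at least $1-2^{-n/39}$.
\end{lemma}
\begin{proof}
If $H$ is not $(m-3)$-good, then there are a matrix $U\in\F^{4\times m}$ of rank $4$ and a set $I$ of at least $n/3$ indices such that the columns of $UH$ indexed by $I$ are zero. For fixed $U$, the columns of $UH$ are independent and uniform in $\F^4$. So each of the at most $2^{4m+n}$ pairs $(U,I)$ has this property with probability at most $2^{-4n/3}$. Finally, $4m+n-4n/3\le -n/39$.
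\end{proof}

The whole argument rests on the following inequality.

\begin{lemma}\label{lem:key}
If $H$ is $s$-good, then every balanced rectangle $r$ satisfies
\[
|r\wedge f_H|^2\le 2^{n-2s}\,|r|.
\]
\end{lemma}
\begin{proof}
Let $A\times B$ be the set of models of $r$, and split the columns of $H$ into $H_1$ and $H_2$ according to the partition of $r$. A pair $(\mathbf{a},\mathbf{b})$ is a code word exactly when $H_1\mathbf{a}=H_2\mathbf{b}$. Since $\rk H_2\ge s$, for each $\mathbf{a}$ this system has at most $2^{n_2-s}$ solutions $\mathbf{b}$. Hence $|r\wedge f_H|\le 2^{n_2-s}|A|$, and by symmetry $|r\wedge f_H|\le 2^{n_1-s}|B|$. Multiply the two bounds.
\end{proof}

When all models of $r$ are code words, Lemma~\ref{lem:key} is the bound $|r|\le 2^{n-2s}$ of \v{D}uri\v{s} \emph{et al.}~\cite{DHJSS04}, which is proved by the same count of solutions. The point is that this count needs no assumption on false positives. We now sum it over a cover.

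\begin{theorem}\label{thm:bound}
Let $H\in\F^{m\times n}$ be $s$-good, let $0\le\varepsilon<1$, and put $L=(1-\varepsilon)2^{2s-m}$. Let $g$ be a strong $\varepsilon$-approximation of $f_H$. Then every {\dDNNF} computing $g$ has size at least $L$, and every {\DNNF} computing $g$ has size at least $\sqrt{L}$.
\end{theorem}
\begin{proof}
Let $t=|g\wedge f_H|$. The two functions disagree on $|f_H|+|g|-2t\le\varepsilon|f_H|$ assignments, so $2t-|g|\ge(1-\varepsilon)2^{n-m}$. In particular $|g|\ge t>0$. Since $(t-|g|)^2\ge0$, we get
\[
t^2\ \ge\ (2t-|g|)\,|g|\ \ge\ (1-\varepsilon)2^{n-m}|g|.
\]
Now let $r_1\vee\dots\vee r_K$ be the cover of $g$ that Theorem~\ref{thm:cover} provides for the given circuit. By Cauchy--Schwarz and Lemma~\ref{lem:key},
\[
t^2\ \le\ \Big(\sum_{k=1}^K|r_k\wedge f_H|\Big)^2\ \le\ K\sum_{k=1}^K|r_k\wedge f_H|^2\ \le\ K\,2^{n-2s}\sum_{k=1}^K|r_k|.
\]
Together these give $K\sum_k|r_k|\ge L|g|$. The sum $\sum_k|r_k|$ is always at most $K|g|$, so $K^2\ge L$. For a disjoint cover it equals $|g|$, so $K\ge L$.
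\end{proof}

It remains to choose the parameters. For {\dDNNF}s, the following statement is Theorem~4 of~\cite{dCM20}.

\begin{theorem}\label{thm:main}
Let $0<\varepsilon<1$. There is a class $\mathcal{C}$ of Boolean functions, with members on $n$ variables for all large $n$, with the following properties. Every $f\in\mathcal{C}$ is trivially weakly $\varepsilon$-approximable. If $f\in\mathcal{C}$ has $n$ variables, then every {\DNNF}, deterministic or not, that computes a strong $\varepsilon$-approximation of $f$ has size $2^{\Omega(n)}$.
\end{theorem}
\begin{proof}
For each $n$ such that $m=\lfloor n/13\rfloor$ is at least $3+\log_2(1/\varepsilon)$, put into $\mathcal{C}$ the functions $f_H$ for all $(m-3)$-good matrices $H\in\F^{m\times n}$. Such matrices exist by Lemma~\ref{lem:good}. They have rank at least $m-3$, so $|f_H|\le 2^{n-m+3}\le\varepsilon2^n$. Theorem~\ref{thm:bound} applies with $L=(1-\varepsilon)2^{\lfloor n/13\rfloor-6}$.
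\end{proof}

Note that nothing is lost with respect to~\cite{dCM20}. The matrices used there are $(m-1)$-good with $m=n/100$. For them, Theorem~\ref{thm:bound} gives the {\dDNNF} bound $(1-\varepsilon)2^m/4$, exactly the bound of the original proof. The size bounds also hold for $\varepsilon=0$. We exclude this value in Theorem~\ref{thm:main} only because no satisfiable function is trivially weakly $0$-approximable.

\section{Large d-DNNFs for Weak Approximations}
\label{sec:weak}

In this section, we reprove the other lower bound of~\cite{dCM20}, their Theorem~2. The strategy is still the discrepancy method, as in~\cite{BSW02}, but the hard functions are new. For even $m$, let $Q(\mathbf{z})=z_1z_2+z_3z_4+\dots+z_{m-1}z_m$ over $\F$, and define $q_H(\mathbf{x})=Q(H\mathbf{x})$. We combine the count of solutions from Lemma~\ref{lem:key} with the standard discrepancy argument for the inner product function~\cite[Chapter~3.5]{KN97}. Check matrices have been used in a related way to fool rectangles over arbitrary equipartitions~\cite{BPW11}.

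\begin{lemma}\label{lem:disc}
If $m$ is even and $H\in\F^{m\times n}$ is $s$-good, then every balanced rectangle $r$ satisfies
\[
\Big|\sum_{\mathbf{x}}r(\mathbf{x})(-1)^{q_H(\mathbf{x})}\Big|\le 2^{n-s+m/2}.
\]
\end{lemma}
\begin{proof}
Take $A,B,H_1,H_2$ as in the proof of Lemma~\ref{lem:key}. For $\mathbf{u}\in\F^m$, let $\alpha_{\mathbf{u}}$ be the number of $\mathbf{a}\in A$ with $H_1\mathbf{a}=\mathbf{u}$. These numbers are at most $2^{n_1-s}$ and add up to at most $2^{n_1}$, so $\|\alpha\|_2\le 2^{n_1-s/2}$. The vector $\beta$ defined likewise from $B$ and $H_2$ has $\|\beta\|_2\le 2^{n_2-s/2}$.

The sum to be bounded is $\alpha^\top M\beta$, where $M$ is the real matrix with entries $M_{\mathbf{u},\mathbf{v}}=(-1)^{Q(\mathbf{u}+\mathbf{v})}$. For $\mathbf{u}\ne\mathbf{u}'$, the function $\mathbf{v}\mapsto Q(\mathbf{u}+\mathbf{v})+Q(\mathbf{u}'+\mathbf{v})$ is affine and not constant. So the rows of $M$ are orthogonal, each of length $2^{m/2}$, and $|\alpha^\top M\beta|\le 2^{m/2}\|\alpha\|_2\|\beta\|_2\le 2^{n-s+m/2}$.
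\end{proof}

\begin{theorem}\label{thm:weak}
Let $0\le\varepsilon<\frac12$. For all large $n$ there is a function on $n$ variables all of whose weak $\varepsilon$-approximations require {\dDNNF}s of size $2^{\Omega(n)}$.
\end{theorem}
\begin{proof}
Let $m=2\lfloor n/26\rfloor$, and let $H\in\F^{m\times n}$ be $(m-3)$-good, as given by Lemma~\ref{lem:good}. Consider a weak $\varepsilon$-approximation $g$ of $q_H$ and a disjoint balanced cover $r_1\vee\dots\vee r_K$ of $g$. Then $(-1)^g=1-2\sum_k r_k$. The constant $1$ is a balanced rectangle too, so Lemma~\ref{lem:disc} gives
\[
(1-2\varepsilon)2^n\ \le\ \sum_{\mathbf{x}}(-1)^{g(\mathbf{x})}(-1)^{q_H(\mathbf{x})}\ \le\ (2K+1)\,2^{n+3-m/2}.
\]
Hence $2K+1\ge(1-2\varepsilon)2^{\lfloor n/26\rfloor-3}$, and Theorem~\ref{thm:cover} completes the proof.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

We have shown that the hardness of strongly approximating codes with good check matrices comes down to counting the code words of a rectangle in two ways. This shortens the proof of de Colnet and Mengel and extends their theorem to non-deterministic {\DNNF}s.

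Two questions remain. First, is the square root in Theorem~\ref{thm:bound} necessary for non-deterministic circuits? Second, the proof of Theorem~\ref{thm:weak} does use disjointness. Do weak approximations of $q_H$ also require large non-deterministic {\DNNF}s?

\begin{thebibliography}{99}

\bibitem{Ajtai05}
M.~Ajtai. A non-linear time lower bound for Boolean branching programs. \emph{Theory of Computing}, 1(1):149--176, 2005.

\bibitem{BPW11}
A.~Bogdanov, P.~A.~Papakonstantinou, and A.~Wan. Pseudorandomness for read-once formulas. ECCC Report TR11-117, 2011.

\bibitem{BSW02}
B.~Bollig, M.~Sauerhoff, and I.~Wegener. On the nonapproximability of Boolean functions by OBDDs and read-$k$-times branching programs. \emph{Information and Computation}, 178(1):263--278, 2002.

\bibitem{BCMS16}
S.~Bova, F.~Capelli, S.~Mengel, and F.~Slivovsky. Knowledge compilation meets communication complexity. In \emph{IJCAI}, pages 1008--1014, 2016.

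\bibitem{CT20}
K.~Chubarian and Gy.~Tur\'an. Interpretability of Bayesian network classifiers: OBDD approximation and polynomial threshold functions. In \emph{ISAIM}, 2020.

\bibitem{DM02}
A.~Darwiche and P.~Marquis. A knowledge compilation map. \emph{Journal of Artificial Intelligence Research}, 17:229--264, 2002.

\bibitem{dCM20}
A.~de Colnet and S.~Mengel. Lower bounds for approximate knowledge compilation. In \emph{IJCAI}, pages 1834--1840, 2020. Version with appendices: arXiv:2011.13721.

\bibitem{DHJSS04}
P.~\v{D}uri\v{s}, J.~Hromkovi\v{c}, S.~Jukna, M.~Sauerhoff, and G.~Schnitger. On multi-partition communication complexity. \emph{Information and Computation}, 194(1):49--75, 2004.

\bibitem{GKMSVV11}
P.~Gopalan, A.~Klivans, R.~Meka, D.~\v{S}tefankovi\v{c}, S.~Vempala, and E.~Vigoda. An FPTAS for \#Knapsack and related counting problems. In \emph{FOCS}, 2011.

\bibitem{KN97}
E.~Kushilevitz and N.~Nisan. \emph{Communication Complexity}. Cambridge University Press, 1997.

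\bibitem{LC25}
J.~Leland and Y.~Choi. On the hardness of approximating distributions with tractable probabilistic models. arXiv:2506.01281, 2025.

\bibitem{Mengel16}
S.~Mengel. Parameterized compilation lower bounds for restricted CNF-formulas. In \emph{SAT}, 2016. arXiv:1604.06715.

\bibitem{Sauerhoff03}
M.~Sauerhoff. Approximation of Boolean functions by combinatorial rectangles. \emph{Theoretical Computer Science}, 301(1--3):45--78, 2003.

\end{thebibliography}

\section*{Appendix}
\subsection*{Missing Proof of Section~\ref{sec:prelim}}

Theorem~\ref{thm:cover} is due to Bova \emph{et al.}~\cite{BCMS16}. The following version of the usual gate-splitting argument is included only to keep the paper self-contained.

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
Let $g$ be the function computed by the circuit. Call a gate $v$ \emph{large} if $|\var(v)|>2n/3$, \emph{small} if $|\var(v)|<n/3$, and \emph{medium} otherwise. If the output is not large, then $g$ is itself a balanced rectangle. So assume that the output is large.

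For each {\AND}-gate, fix a child with the most variables and call it \emph{heavy}. A \emph{route} is a path that starts at the output, leaves each {\AND}-gate by its heavy child, and stops at the first gate that is not large. Its \emph{guard} is the conjunction of the other children of the {\AND}-gates that it leaves. An assignment \emph{follows} a route if it satisfies the guard and the last gate, or equivalently all gates of the route. The models of $g$ are exactly the assignments that follow some route. Distinct routes separate at an {\OR}-gate, so in a {\dDNNF} each model follows only one route.

A large gate has a child that is not small. Hence a route ends either at a medium gate or at the unique small child of a large {\OR}-gate. Label the route with that medium gate in the first case, and with that {\OR}-gate in the second. All routes with the same label $v$ end at the same gate $w$. Choose $X_1$ with $\var(w)\subseteq X_1\subseteq\var(v)$ and $n/3\le|X_1|\le 2n/3$. By decomposability, the guards of these routes contain no variable of $\var(v)$. So the conjunction of $w$ with the disjunction of these guards is a balanced rectangle for $(X_1,X\setminus X_1)$. Its models are the assignments that follow a route labeled $v$. Taking one such rectangle for each label gives a cover of $g$ of size at most $S$, which is disjoint if the circuit is deterministic.
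\end{proof}

\end{document}
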